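# Query-Efficient Private Hypothesis Selection from Any Noise-Tolerant Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many statistics of a sensitive dataset must be evaluated in order to select privately among $m$ known hypotheses. Recent work reduced this number to $O(m)$ by making one particular algorithm private. We give a transformation that applies to every deterministic noise-tolerant algorithm.

Suppose a problem over $m$ hypotheses is solved by $q$ adaptive queries to sensitivity-1 statistics, even when each answer is off by $\Delta$. If $\Delta\gtrsim\log m\cdot\log\log q/\varepsilon$, it can be solved under $\varepsilon$-differential privacy with only $q$ queries, on data within a small multiple of $\Delta/\log\log q$ of some hypothesis. The worst-case optimal tolerance $O(\log m/\varepsilon)$ is reached with $O(qm^{\gamma})$ queries, for any constant $\gamma>0$.

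For problems with $K\le 2^q$ outputs and any number of hypotheses, we determine the full trade-off. For $\varepsilon\le1$, private algorithms with $Q\ge q^2$ queries need worst-case tolerance
$$\Theta\Big(\tfrac{\log K}{\varepsilon}\sqrt{1+q/\log(KQ)}\Big).$$
We also show that releasing one bit at tolerance $O(1/\varepsilon)$ can take $m^{\Omega(1)}$ queries when $O(\log m)$ suffice without privacy. All of these bounds count queries to the data, not computation on the public hypotheses.

## 1. Introduction

In hypothesis selection we receive samples from one of $m$ known distributions and must name the source. Under differential privacy, the first sample-optimal algorithms compared every pair of hypotheses (Bun et al., 2021; Aden-Ali et al., 2021). Aliakbarpour et al. (2025) brought the number of comparisons close to linear, at some cost in samples.

Asi and Chen (2026) then isolated a clean computational model. The data determine a table of sensitivity-1 statistics, the algorithm pays for each entry it reads, and only its output has to be private. They showed that a linear scan can be made private with $2m$ queries, provided the true hypothesis wins its comparisons by a margin of order $\log m/\varepsilon$.

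For a structured class, however, a linear scan is far from the best non-private algorithm. The number $m$ is often exponential in the dimension, while a few adaptively chosen statistics identify the source. Adding noise to each statistic makes such an algorithm private, but the required margin then grows polynomially with the number $q$ of queries. The median mechanism (Roth & Roughgarden, 2010) lowers the margin to $\log m\cdot\log q/\varepsilon$, where $\log q$ can be as large as $\log m$.

This raises the following question: can an *arbitrary* fast algorithm be made private while keeping its query complexity and a near-optimal margin? We show that the answer is yes for selection. For problems with short outputs it is no, and we find the exact trade-off.

### 1.1. Our results

Call a deterministic non-private algorithm *$(q,\Delta)$-tolerant* if it makes $q$ adaptive queries and remains correct when each answer is perturbed by up to $\Delta$. The tolerance $\Delta$ plays the role of the margin. For averages over $n$ samples it is proportional to $n$, so a bound on $\Delta$ is a bound on the sample cost of privacy. In this overview $\varepsilon\le1$, the data match a hypothesis exactly, and the failure probability is constant unless specified.

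*Table 1. Selection among $m$ hypotheses, given a $(q,\Delta)$-tolerant algorithm with $q\ge4$. Here $k$ is any constant.*

| Result | Tolerance $\Delta$ | Queries |
| --- | :---: | :---: |
| Noise on each answer (Blum et al., 2005) | $O(q\log q/\varepsilon)$ | $q$ |
| Median mechanism (Roth & Roughgarden, 2010) | $O(\log m\cdot\log q/\varepsilon)$ | $q$ |
| Private linear scan (Asi & Chen, 2026) | $O(\log m/\varepsilon)$ | $2m$ |
| This work (Theorem 3.1) | $O(\log m\cdot\log\log q/\varepsilon)$ | $q$ |
| This work (Theorem 3.5) | $O(k\log m/\varepsilon)$ | $2kq\,m^{2/k}$ |
| Worst-case lower bound (Section 4.1) | $\Omega(\log m/\varepsilon)$ | any |

**Privacy with no extra queries.** Our main algorithm answers $q$ adaptive queries with error $O(\log m\cdot\log\log\min\{q,m\}/\varepsilon)$, reading only the statistics it is asked about (Theorem 3.1). Relative to the median mechanism, the dependence on $q$ improves exponentially, and it disappears once $q$ exceeds $m$. Any tolerant algorithm can be run on these answers, including algorithms for problems with many valid outputs.

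**Optimal tolerance with few queries.** A second algorithm removes the $\log\log$ factor with a query overhead of $O(m^{\gamma})$, for any constant $\gamma>0$ (Theorem 3.5). It therefore makes polynomially fewer queries than a linear scan whenever $q\le m^{1-\Omega(1)}$.

**A converse for every instance.** Fix a selection problem. Let $q(\Delta)$ be its non-private query complexity at tolerance $\Delta$, and let $Q_\varepsilon$ be its private query complexity at failure probability $1/m$. Theorem 4.3 shows, for $m\ge100$, that
$$\frac{q\big(\log m/(4\varepsilon)\big)}{C\log^2m}\ \le\ Q_\varepsilon\ \le\ q\big(C\log m\cdot\log\log m/\varepsilon\big).$$

**A tight trade-off for short outputs.** If a problem has $K$ outputs, tolerance $O(\log K/\varepsilon)$ suffices when queries are unlimited. With $Q\ge q^2$ queries and $K\le2^q$, the worst-case requirement is larger by a factor of exactly $\Theta(\sqrt{1+q/\log(KQ)})$ (Theorem 5.1). Over $m$ hypotheses, an overhead of $O(m^{\gamma})$ always restores tolerance $O(\log K/\varepsilon)$ (Theorem 5.3). For $K=2$, an overhead of $m^{\Omega(1)}$ can be necessary (Corollary 5.6).

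**Limitations.** We do not know whether the factor $\log\log q$ is necessary. Algorithms 1 and 2 spend time polynomial in $m$ on the public hypotheses. We also measure all statistics on one additive scale, so our sample bounds are of total-variation type and do not recover the finer divergence-based rate of Asi and Chen (2026).

### 1.2. Other related work

Tolerant algorithms generalize statistical query algorithms (Kearns, 1998). Our first algorithm descends from the median mechanism and private multiplicative weights (Hardt & Rothblum, 2010), and its privacy proof is the sparse vector argument (Dwork & Roth, 2014). It can be viewed as an interactive form of the net mechanism (Blum et al., 2008). Its doubly exponential levels come from Indyk's (2001) data structure for nearest neighbors in $\ell_\infty$; a similar device appears in Seymour (1995). Querying a certificate for the majority hypothesis, as in Sections 3.2 and 4.1, is an idea from exact learning (Hegedűs, 1995).

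Steinke and Steinke (2026) and Brown et al. (2026) study oracle complexity when a black-box estimator is evaluated on subsets of the records. Asi et al. (2026) count calls to private primitives in selection, and Nikolov and Tang (2026) treat adaptive linear queries. For recent fast non-private selection, see Kale et al. (2026) and Aamand et al. (2026). Further credit is given where each tool is used.

## 2. Problem Setting

**Query model.** There is a finite set $\mathcal Z$ of statistics, and the data form a vector $x\in\mathbb R^{\mathcal Z}$. A query $z$ returns $x(z)$. Two vectors are neighbors if $\|x-x'\|_\infty\le1$.

**Definition 2.1** (Differential privacy)**.** An algorithm $\mathcal B$ is $\varepsilon$-DP if $\Pr[\mathcal B(x)\in E]\le e^{\varepsilon}\Pr[\mathcal B(x')\in E]$ for all neighbors $x,x'$ and all events $E$.

**Problems.** A problem consists of $m\ge2$ public hypotheses and $K\ge2$ outputs. Hypothesis $i$ has a *profile* $v_i\in\mathbb R^{\mathcal Z}$, listing the values it predicts, and a set $S_i\subseteq[K]$ of valid outputs. In a *selection problem*, $K=m$ and $S_i=\{i\}$.

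An algorithm *solves the problem with radius $\eta$ and failure probability $\beta$* if it outputs an element of $S_i$ with probability at least $1-\beta$ whenever $\|x-v_i\|_\infty\le\eta$. Privacy and query bounds must hold for every $x$.

**Definition 2.2** (Tolerant algorithm)**.** A deterministic algorithm $\mathcal A$ is $(q,\Delta)$-tolerant for a problem if it always makes at most $q$ queries, and it outputs an element of $S_i$ whenever each of its queries $z$ is answered within $\Delta$ of $v_i(z)$.

**Standard tools.** We use basic composition and group privacy (Dwork & Roth, 2014), and the following two facts.

- *Exponential mechanism.* Given at most $m$ sensitivity-1 losses, sampling with weights $e^{-\varepsilon\cdot\mathrm{loss}/2}$ is $\varepsilon$-DP. With probability at least $1-\beta$, the sampled loss is within $2\log(m/\beta)/\varepsilon$ of the minimum.
- *Ville's inequality.* A nonnegative supermartingale starting at $y$ reaches $y/\beta$ with probability at most $\beta$.

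**Notation.** Logarithms are natural, $\beta\in(0,1/2]$, and $c,C$ denote positive universal constants. For $Y\subseteq\mathcal Z$ we write $\|u\|_Y=\max_{z\in Y}|u(z)|$, with $\|u\|_\emptyset=0$.

## 3. Private Simulation

### 3.1. Layered Median Algorithm

The median mechanism answers each query with the median prediction of the surviving hypotheses and privately checks that answer. A failed check may gain only one bit of information about the true hypothesis. It still costs $\log q$ units of privacy, because false alarms must be rare across all $q$ checks.

Our algorithm makes the cost of each alarm proportional to the information it yields. It looks for two nearby thresholds such that the weight beyond the first is at most $s$ and the weight beyond the second exceeds $s^2$. It then tests the data at a point between them.

- An alarm gains about $\log(1/s)$ bits.
- Silence removes an $s^2$ fraction of the weight, at no privacy cost.

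Since silence now makes progress, the false alarm rate only has to be $\mathrm{poly}(s)$, and this costs $O(\log(1/s))$ per alarm. If no such pair of thresholds exists, the tails of the predictions decay doubly exponentially. Almost all of the weight then lies within $\log\log q$ steps of the median.

Below, the *mass* of a set of hypotheses is its share of the total weight.

---

**Algorithm 1** Layered Median

**Parameters:** privacy $\varepsilon$, failure probability $\beta$, radius $\eta$, number of queries $q$

Set $\Lambda=\log(4m/\beta)$, $\ \gamma=80\Lambda/\varepsilon$, $\ g=2\eta+2\gamma$, $\ s_\ell=2^{-2^\ell}$ and $\lambda_\ell=4\log(1/s_\ell)/\gamma$.

Let $L\ge0$ be the least integer with $s_L\le1/\min\{q,e^\Lambda\}$.

Initialize $w_j=1$ for all $j\in[m]$ and $B=0$. Draw a secret $\theta$ from the exponential distribution with rate $\varepsilon/2$.

*// Test$(z,f,r,\ell)$, where $f:\mathbb R\to\mathbb R$ is 1-Lipschitz*

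The test *fires* with probability $\min\{1,\exp(\lambda_\ell[f(x(z))-r-\eta-\gamma-\theta])\}$.

- If it fires, divide $w_j$ by $s_\ell$ for all $j$ in $U=\{j:f(v_j(z))>r\}$, and add $\log(1/s_\ell)$ to $B$. If now $B>3\Lambda$, **abort**.
- If it is silent, set $w_j=0$ for all $j$ with $f(v_j(z))>r+g$.

*// Answer a query $z$*

1. Let $\mu$ be a weighted median of the values $v_j(z)$. For $\sigma=\pm1$, let $p_\sigma(\ell)$ be the mass of $\{j:\sigma(v_j(z)-\mu)>\ell g\}$.
2. If $p_\sigma(\ell+1)>s_{\ell+1}$ for some $\sigma$ and some $\ell\in\{0,\dots,L\}$, take such a pair with $\ell$ least. Run Test$(z,\sigma(\cdot-\mu),\ell g,\ell)$ and go to Step 1.
3. If $q>e^\Lambda$, **return** $\mu$.
4. Run Test$(z,|\cdot-\mu|,(L+1)g,L)$. If it is silent, **return** $\mu$. Otherwise go to Step 1.

---

**Theorem 3.1** (Layered median algorithm)**.** *For any adaptive sequence of at most $q$ queries, Algorithm 1 satisfies the following.*

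- *Privacy: The whole sequence of answers is $\varepsilon$-DP.*
- *Utility: If $\|x-v_{i^*}\|_\infty\le\eta$, then with probability at least $1-\beta$ every query $z$ is answered within*
$$\Delta_0:=(L+2)\Big(2\eta+\frac{160\log(4m/\beta)}{\varepsilon}\Big)$$
*of $v_{i^*}(z)$. For $q\ge2$ we have $L=\lceil\log_2\log_2\min\{q,4m/\beta\}\rceil$.*
- *Efficiency: The algorithm reads $x(z)$ only for the queries $z$ that it is asked.*

*Hence any problem with a $(q,\Delta_0)$-tolerant algorithm is solved with radius $\eta$ and failure probability $\beta$ by an $\varepsilon$-DP algorithm making at most $q$ queries.*

Efficiency is immediate, and the last sentence follows by running the tolerant algorithm on the answers. Privacy and utility are Lemmas 3.3 and 3.4. In both proofs we fix the coins of the party choosing the queries.

**Claim 3.2.** *In every test of level $\ell$, the set $U$ has mass at most $s_\ell$. Whenever Step 3 is reached, the set $\{j:|v_j(z)-\mu|>(L+1)g\}$ has mass at most $s_L$.*

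*Proof.* Since $\mu$ is a median, $p_\sigma(0)\le1/2=s_0$. The minimality of $\ell$ in Step 2 therefore gives $p_\sigma(\ell)\le s_\ell$. At Step 3 we have $p_{+1}(L+1)+p_{-1}(L+1)\le2s_L^2\le s_L$. □

In particular, the total weight stays positive. Each silent test in Step 2 zeroes a positive weight, and each firing raises $B$ by at least $\log2$. So the number of tests is finite.

**Lemma 3.3** (Privacy)**.** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* The outcomes of the tests determine all answers and all test parameters. Fix a possible sequence of outcomes, and let $h_t(x,\theta)$ be the firing probability of its $t$-th test, whose level is $\ell_t$. The sequence has probability
$$\int_0^\infty\frac\varepsilon2e^{-\varepsilon\theta/2}\prod_{t\text{ fires}}h_t(x,\theta)\prod_{t\text{ silent}}\big(1-h_t(x,\theta)\big)\,d\theta .$$
For a neighbor $x'$, the Lipschitz property gives
$$h_t(x',\theta+1)\le h_t(x,\theta)\le e^{2\lambda_{\ell_t}}h_t(x',\theta+1).$$
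Substituting $\theta+1$ for $\theta$, the probability under $x$ is at most $\exp(\varepsilon/2+8B/\gamma)$ times the probability under $x'$, where $B$ takes its final value.

A test is run only when $B\le3\Lambda$, and it adds at most $\log(1/s_L)\le2\Lambda$. Thus $8B/\gamma\le40\Lambda/\gamma=\varepsilon/2$. □

**Lemma 3.4** (Utility)**.** *Algorithm 1 has the utility stated in Theorem 3.1.*

*Proof.* We have $\Pr[\theta>\gamma]=e^{-40\Lambda}\le\beta/2$. Condition on any value $\theta\le\gamma$. Every test of level $\ell$ then has two properties.

(a) If it is silent, then $f(x(z))<r+\eta+2\gamma$, so $f(v_{i^*}(z))<r+g$. In particular $w_{i^*}$ is never set to zero.

(b) If $i^*\notin U$, then $f(x(z))\le r+\eta$, so it fires with probability at most $e^{-\lambda_\ell\gamma}=s_\ell^4$.

Let $W=\sum_jw_j$, and let $N$ count the silent tests in Step 4 so far. Define
$$\Phi=\frac{W}{w_{i^*}}\cdot e^{B/3}\cdot(1-s_L^2)^N .$$
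We claim that $\Phi$ is a supermartingale. Consider a test of level $\ell$ and write $s=s_\ell\le1/2$.

If the test is silent, $\Phi$ is multiplied by at most $1-s^2$. In Step 2 this holds because mass $p_\sigma(\ell+1)>s^2$ is removed. In Step 4 it holds because $N$ increases.

If the test fires, $e^{B/3}$ is multiplied by $s^{-1/3}$. By Claim 3.2, $W$ is multiplied by at most $1+s(1/s-1)=2-s$. There are two cases.

- If $i^*\in U$, a firing also multiplies $w_{i^*}$ by $1/s$. It therefore multiplies $\Phi$ by at most $s^{2/3}(2-s)$, which is below $1$ for $s\le1/2$.
- If $i^*\notin U$, then by (b) the expected factor is at most $1-s^2+2s^{11/3}\le1$.

This proves the claim. Initially $\Phi=m$, so with probability at least $1-\beta/2$ we have $\Phi<2m/\beta$ throughout. Assume that this happens.

Step 4 is used only when $s_L\le1/q$, and $N\le q$. Hence $(1-s_L^2)^N\ge1/2$, and at all times
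$$\frac W{w_{i^*}}\,e^{B/3}<e^{\Lambda}.$$
It follows that $B<3\Lambda$, so the algorithm does not abort. It also follows that $i^*$ has mass greater than $e^{-\Lambda}$.

If $\mu$ is returned in Step 3, then $s_L\le e^{-\Lambda}$, and Claim 3.2 forces $|v_{i^*}(z)-\mu|\le(L+1)g$. If it is returned in Step 4, then (a) gives $|v_{i^*}(z)-\mu|<(L+2)g=\Delta_0$. □

### 3.2. Multi-Round Algorithm

We next remove the $\log\log$ factor by spending more queries. As in the multi-round algorithm of Asi and Chen (2026), each round uses one private choice to discard most hypotheses. The new step is to extract a suitable batch of queries from an arbitrary tolerant algorithm.

Let $\mathcal A$ be $(q,\Delta)$-tolerant. For $u\in\mathbb R^{\mathcal Z}$, let $\mathcal Z(u)$ and $\mathcal A(u)$ be its query set and its output when the answers are taken from $u$. Say that $u$ *settles* hypothesis $j$ if $\|u-v_j\|_{\mathcal Z(u)}\le\Delta/2$. For $V\subseteq[m]$, $a\in V$ and $Y\subseteq\mathcal Z$, define
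$$\mathrm{Ball}(a)=\{j\in V:\|v_j-v_a\|_Y\le\Delta/4\}.$$

---

**Algorithm 2** Multi-Round Simulation

**Parameters:** privacy $\varepsilon$, number of rounds $k$

Set $r=m^{1/k}$ and $V=[m]$. Repeat the following.

*// Build a batch without using the data*

1. Start with an empty list and $Y=\emptyset$. While some $\mathrm{Ball}(a)$ has at least $|V|/r$ members, none of them settled by a listed vector, append the coordinatewise median $u$ of their profiles to the list and add $\mathcal Z(u)$ to $Y$.

*// Exponential mechanism*

2. Query $x$ on $Y$. Sample $a\in V$ with probability proportional to $\exp(-\varepsilon\|x-v_a\|_Y/(2k))$.
3. If a listed $u$ settles a member of $\mathrm{Ball}(a)$, **return** $\mathcal A(u)$. Otherwise set $V\leftarrow\mathrm{Ball}(a)$.

---

**Theorem 3.5** (Multi-round algorithm)**.** *For every $\varepsilon>0$ and integer $k\ge1$, Algorithm 2 satisfies the following.*

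- *Privacy: It is $\varepsilon$-DP.*
- *Utility: If $\Delta\ge8\eta+8k\log(mk/\beta)/\varepsilon$, it solves the problem with radius $\eta$ and failure probability $\beta$.*
- *Efficiency: It makes at most $2kq\,m^{2/k}$ queries.*

*Proof.* *Efficiency:* During Step 1, call an ordered pair $(j,j')\in V^2$ *live* if neither member is settled by a listed vector and $\|v_j-v_{j'}\|_Y\le\Delta/2$. We allow $j=j'$. A pair that dies never becomes live again.

When a ball $D$ is processed, all $|D|^2$ of its pairs are live. Fix $j\in D$. If the median $u$ settles $j$, every pair $(j,j')$ dies. Otherwise $|v_j(z)-u(z)|>\Delta/2$ for some $z\in\mathcal Z(u)$. At least half of $D$ lies weakly on the other side of $u(z)$, and the corresponding pairs $(j,j')$ die.

Each iteration thus kills at least $|D|^2/2\ge|V|^2/(2r^2)$ pairs. There are at most $2r^2$ iterations, so $|Y|\le2qr^2$. A round that does not return leaves a nonempty set of size less than $|V|/r$. As $r^k=m$, there are at most $k$ rounds.

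*Privacy:* In each round, $V$ and $Y$ depend only on the earlier samples $a$. The loss has sensitivity 1, so each round is $\varepsilon/k$-DP.

*Utility:* Suppose that $\|x-v_{i^*}\|_\infty\le\eta$ and $i^*\in V$. With probability at least $1-\beta/k$,
$$\|v_a-v_{i^*}\|_Y\le2\eta+2k\log(mk/\beta)/\varepsilon\le\Delta/4,$$
so $i^*\in\mathrm{Ball}(a)$. If the round does not return, $i^*$ therefore stays in $V$. If it returns because $u$ settles $j\in\mathrm{Ball}(a)$, then
$$\|u-v_{i^*}\|_{\mathcal Z(u)}\le\Delta/2+\|v_j-v_{i^*}\|_Y\le\Delta,$$
and so $\mathcal A(u)\in S_{i^*}$. A union bound over the rounds completes the proof. □

## 4. Private Hypothesis Selection via Private Simulation

Let $\mathcal H=\{H_1,\dots,H_m\}$ be distributions on a domain $\mathcal X$, and let $\mathcal F$ be a finite family of functions $\mathcal X\to[0,1]$. Here datasets are neighbors if they differ in one sample.

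**Theorem 4.1.** *Suppose a deterministic algorithm identifies every $H_i$ from $q$ adaptively chosen expectations $\mathbb E_{H_i}f$ with $f\in\mathcal F$, each given with arbitrary error at most $\tau$. Put $\bar L=\log\log(16q)$. Let the samples be drawn independently from $P$, where $\|P-H_{i^*}\|_{\mathrm{TV}}\le\alpha$. There are $\varepsilon$-DP algorithms that return $i^*$ with probability at least $1-\beta$ in each of the following settings.*

1. *If $\alpha\le c\tau/\bar L$, it suffices to evaluate $q$ empirical averages on*
$$n=O\Big(\frac{\bar L^2\log(|\mathcal F|/\beta)}{\tau^2}+\frac{\bar L\log(m/\beta)}{\tau\varepsilon}\Big)\ \text{samples}.$$
2. *If $\alpha\le c\tau$ and $k\ge1$ is an integer, it suffices to evaluate $2kq\,m^{2/k}$ empirical averages on*
$$n=O\Big(\frac{\log(|\mathcal F|/\beta)}{\tau^2}+\frac{k\log(mk/\beta)}{\tau\varepsilon}\Big)\ \text{samples}.$$

*Proof.* Take $\mathcal Z=\mathcal F$, $x(f)=\sum_{t=1}^nf(X_t)$ and $v_j(f)=n\mathbb E_{H_j}f$. Neighboring datasets give neighboring vectors, and the assumed algorithm is $(q,n\tau)$-tolerant. By Hoeffding's inequality, with probability at least $1-\beta/2$,
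$$\|x-v_{i^*}\|_\infty\le\eta:=n\alpha+\sqrt{n\log(4|\mathcal F|/\beta)/2}.$$
For the stated $n$ and small enough $c$, the tolerance $n\tau$ meets the requirement of Theorem 3.1 or Theorem 3.5, respectively, with failure probability $\beta/2$. □

When $\mathcal F$ consists of the indicators of the Scheffé sets, $|\mathcal F|\le m^2$. For constant $k$ and $\beta$, the second bound is then $O(\log m/\tau^2+\log m/(\tau\varepsilon))$. This is the rate that Bun et al. (2021) obtain for separation $\tau$ by comparing all pairs.

### 4.1. Lower Bounds

We use the following form of the packing argument (Hardt & Talwar, 2010).

**Lemma 4.2.** *Let $\varepsilon\le1$ and $K\ge2$. Let $x_1,\dots,x_K$ be possibly random vectors that are always within distance $D$ of one another. Suppose an $\varepsilon$-DP algorithm $\mathcal B$ satisfies $\Pr[\mathcal B(x_j)=j]\ge0.85$ for all $j$. Then $D\ge\log K/\varepsilon$.*

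*Proof.* Apply group privacy to each realization and average. This gives
$$0.15\ge\sum_{j\ne1}\Pr[\mathcal B(x_1)=j]\ge0.85(K-1)e^{-\varepsilon(D+1)}.$$
Hence $e^{\varepsilon D}\ge\frac{17}{3e}(K-1)\ge K$. □

Any $m$ distinct profiles in $\{0,3\Delta\}^{\lceil\log_2m\rceil}$ can be identified with tolerance $\Delta$. By Lemma 4.2, identifying them privately with failure probability $0.1$ requires $\Delta\ge\log m/(3\varepsilon)$, however many queries are made. This is the last row of Table 1.

The next result shows that tolerant algorithms are the right benchmark on every instance. For a selection problem, let $q(\Delta)$ be the least $q$ for which a $(q,\Delta)$-tolerant algorithm exists. Let $Q_\varepsilon$ be the least number of queries of an $\varepsilon$-DP algorithm with radius $0$ and failure probability $1/m$. Either quantity may be infinite.

**Theorem 4.3.** *For every selection problem with $m\ge100$ and every $\varepsilon\le1$,*
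$$\frac{q\big(\log m/(4\varepsilon)\big)}{C\log^2m}\le Q_\varepsilon\le q\big(C\log m\cdot\log\log m/\varepsilon\big).$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, let $\mathcal B$ attain $Q=Q_\varepsilon$, and put $D=\lfloor\log(m/3)/\varepsilon\rfloor\ge\log m/(2\varepsilon)$.

We first show that every $u\in\mathbb R^{\mathcal Z}$ has a set $Y_u$ of $O(Q\log m)$ statistics such that at most one $i$ satisfies $\|u-v_i\|_{Y_u}\le D$. Say that a run of $\mathcal B(u)$ *exposes* $i$ if it queries some $z$ with $|u(z)-v_i(z)|>D$.

Let $u^i$ be $u$ clipped coordinatewise to within $D$ of $v_i$. Group privacy gives $\Pr[\mathcal B(u^i)\ne i]\le e^{\varepsilon D}/m\le1/3$. With the same coins, the runs on $u$ and $u^i$ agree unless $i$ is exposed. So if $i$ is exposed with probability below $1/10$, then $\Pr[\mathcal B(u)=i]>1/2$, and this can hold for at most one $i$. With positive probability, $\lceil10\log m\rceil$ independent runs expose all the other hypotheses. Let $Y_u$ be the set of queries of such a collection of runs.

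We now describe an algorithm with tolerance $D/2$. Let $V$ be the set of hypotheses within $D/2$ of all answers so far, and let $u$ be the coordinatewise median of their profiles. Query $Y_u$.

- If every answer is within $D/2$ of $u$, output the unique $i$ with $\|u-v_i\|_{Y_u}\le D$, which is the true hypothesis.
- Otherwise some answer eliminates at least half of $V$, and we repeat.

If the answers fit no hypothesis, we stop with an arbitrary output. There are $O(\log m)$ phases, and hence $O(Q\log^2m)$ queries. □

## 5. Problems with Few Outputs

In testing and estimation we want only a short description of the true hypothesis, such as a statistic rounded to one of $K$ values. Lemma 4.2 then demands only tolerance $\log K/\varepsilon$. We show that query-efficient algorithms cannot in general reach this bound.Let $\Delta^*(q,K,Q)$ be the infimum of those $\Delta$ for which every problem with $K$ outputs and a $(q,\Delta)$-tolerant algorithm is solved by an $\varepsilon$-DP algorithm with $Q$ queries, radius $0$ and failure probability $0.1$. The number of hypotheses is unrestricted.

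**Theorem 5.1** (Tight trade-off)**.** *For $\varepsilon\le1$, $2\le K\le2^q$ and $Q\ge q^2$,*
$$\Delta^*(q,K,Q)=\Theta\left(\frac{\log K}{\varepsilon}\sqrt{1+\frac q{\log(KQ)}}\right).$$
*The upper bound holds even with radius $\Delta/2$.*

The upper bound is proved in Sections 5.1 and 5.2, and the lower bound in Section 5.3.

### 5.1. Trading Confidence for Privacy

A private algorithm with very small failure probability is robust (Georgiev & Hopkins, 2022). Robustness can in turn be converted into privacy by a search over datasets (Asi et al., 2023; Hopkins et al., 2023). The next lemma obtains the combined effect by repetition alone.

**Lemma 5.2** (Tempered vote)**.** *Let $\mathcal B$ be $\varepsilon_0$-DP with outputs in $[K]$. Let $R\ge(2K/\beta)^2$ be an integer, and put $\alpha=2\log(2K/\beta)/\log R\le1$. Run $\mathcal B$ independently $R$ times, and let $N_j$ count the occurrences of $j$. Output $j$ with probability proportional to $(1+N_j)^\alpha$.*

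*This algorithm is $6\alpha\varepsilon_0$-DP. If $\Pr[\mathcal B(x)\notin S]\le\beta/(2R)$, then its output lies in $S$ with probability at least $1-\beta$.*

*Proof.* *Utility:* With probability at least $1-\beta/2$, all runs land in $S$. Every output outside $S$ then has weight 1. Some output in $S$ has weight at least $(R/K)^\alpha\ge R^{\alpha/2}=2K/\beta$.

*Privacy:* Fix an output $j$. For a count vector $N$, write $a_i=(1+N_i)^\alpha$, $A=\sum_ia_i$ and $F(N)=a_j/A$. If $N_i\ge1$, then $\delta_i:=a_i-N_i^\alpha$ is at most $\alpha a_i/N_i$ by concavity, and it is also at most $a_i/2$. Therefore
$$|F(N)-F(N-e_i)|\le\begin{cases}2F(N)\,\delta_i/A,&i\ne j,\\ \delta_j/A,&i=j.\end{cases}$$
Summing over the $i$ with $N_i\ge1$ gives
$$\sum_iN_i\,|F(N)-F(N-e_i)|\le3\alpha F(N).\tag{1}$$

Let $p_0,p_1$ be the output laws of $\mathcal B$ on two neighbors. On their common support define $p_t\propto p_0^{1-t}p_1^t$, so that $|\dot p_t(i)|\le2\varepsilon_0p_t(i)$. Let $N$ and $N'$ be the count vectors of $R$ and $R-1$ draws from $p_t$, and put $G(t)=\mathbb EF(N)$. Since $\sum_i\dot p_t(i)=0$,
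$$G'(t)=R\sum_i\dot p_t(i)\,\mathbb E\big[F(N'+e_i)-F(N')\big].$$
Every function $h$ satisfies $Rp_t(i)\,\mathbb Eh(N'+e_i)=\mathbb E[N_ih(N)]$. Together with (1), this yields $|G'(t)|\le6\alpha\varepsilon_0G(t)$. Integrating over $t\in[0,1]$ proves the claim. □

**Theorem 5.3.** *Consider a problem with $m$ hypotheses, $K$ outputs and a $(q,\Delta)$-tolerant algorithm, and let $k\ge1$ be an integer. If $\Delta\ge8\eta+Ck^2\log(K/\beta)/\varepsilon$, then an $\varepsilon$-DP algorithm with $4kq\,m^{3/k}$ queries solves it with radius $\eta$ and failure probability $\beta$.*

*Proof.* Let $R=\lceil m^{1/k}\rceil$. If $R<(2K/\beta)^2$, then $\log m\le2k\log(2K/\beta)$, and Theorem 3.5 suffices.

Otherwise apply Lemma 5.2 to Algorithm 2, run with privacy $\varepsilon_0=\varepsilon/(6\alpha)$ and failure probability $\beta/(2R)$. Since $\log(2mkR/\beta)\le4k\log R$, the tolerance needed is at most
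$$8\eta+32k^2\log R/\varepsilon_0=8\eta+384k^2\log(2K/\beta)/\varepsilon.\qquad\square$$

### 5.2. Upper Bound

To remove the dependence on $m$, we add bounded noise to each answer. Bounded noise that avoids a union bound over queries is due to Dagan and Kur (2022); see also Steinke and Ullman (2016) and Ghazi et al. (2021). We give a variant with a shared random width that covers our whole parameter range. The final mixing step is the usual way to obtain pure privacy for a finite output set.

**Lemma 5.4.** *Consider a problem with $K$ outputs and a $(q,\Delta)$-tolerant algorithm, and let $b\ge\log K$. It is solved with $q$ queries, radius $\Delta/2$ and failure probability $2e^{-b}$ by an $\varepsilon_0$-DP algorithm, where $\varepsilon_0=800\sqrt{(q+b)b}/\Delta$.*

*Proof.* Rescale so that the tolerance is 4 and neighbors are within distance $4/\Delta$. Draw $\rho=1+\xi$, where $\xi$ is exponential with rate $b$. Run the tolerant algorithm, adding to each answer independent noise with density
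$$p_\rho(y)=\frac3{2\rho^3}(\rho-|y|)_+^2 .$$
With probability $e^{-b}$, replace the output by a uniform element of $[K]$. Utility follows from $\Pr[\rho>2]=e^{-b}$.

For privacy, put $\bar q=q+b$. Let $\|x-x'\|_\infty\le s$, where $s\le1$ is small enough that
$$\lambda:=\frac{\sqrt{b/\bar q}}{3s}\ge1\qquad\text{and}\qquad\zeta:=\frac{32b}\lambda=96s\sqrt{\bar qb}\le\frac12 .$$
We compare the run on $x$ with width $\rho$ to the run on $x'$ with width $\rho+s$.

*One answer.* The two conditional densities have the form $p(y)=p_\rho(y)$ and $\tilde p(y)=p_{\rho+s}(y+t)$ with $|t|\le s$. Put $u=(\rho-|y|)_+$ and $\tilde u=(\rho+s-|y+t|)_+$, so that $0\le\tilde u-u\le2s$. The ratio $r=p/\tilde p=(1+s/\rho)^3u^2/\tilde u^2$ satisfies
$$r\le e^{3s},\qquad r-1\le7s,\qquad1-r\le4s/\tilde u .$$
Since $\mathbb E_{\tilde p}\tilde u^{-2}=3/(\rho+s)^2\le3$, we get $\mathbb E_{\tilde p}(r-1)^2\le97s^2$. Also $\mathbb E_{\tilde p}r=1$ and $3s\lambda\le1$. Taylor's theorem at $r=1$ now gives
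$$\mathbb E_pr^\lambda=\mathbb E_{\tilde p}r^{1+\lambda}\le1+e\lambda^2\cdot97s^2\le e^{270\lambda^2s^2}.$$

*All answers.* Let $P$ and $\tilde P$ be the joint laws of $\rho$ and the answers in the two runs, and let $\mathcal L=\log(dP/d\tilde P)$. Conditioning one answer at a time gives $\mathbb E_Pe^{\lambda\mathcal L}\le e^{30b}$. Hence $\mathbb E_P(\mathcal L-\zeta)_+\le e^{-2b}/\lambda\le\zeta e^{-2b}$. For any event $E$,
$$P(E)-\tilde P(E)\le\mathbb E_P\big[\mathbf 1_E(1-e^{-\mathcal L})\big]\le\mathbb E_P[\mathbf 1_E\mathcal L]\le\zeta\big(P(E)+e^{-2b}\big).$$
If $E$ depends only on the answers, then $\tilde P(E)$ is at most $e^{bs}$ times its probability in the actual run on $x'$. This is because the density of $\rho+s$ is at most $e^{bs}$ times that of $\rho$.

Let $\pi_j(x)$ be the probability of final output $j$. The mixing step contributes $e^{-b}/K\ge e^{-2b}$ to it, so the last two bounds give $(1-\zeta)\pi_j(x)\le e^{bs}\pi_j(x')$. Thus
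$$\log\frac{\pi_j(x)}{\pi_j(x')}\le bs+2\zeta\le193s\sqrt{\bar qb}.$$
Subdividing the segment between two neighbors into short steps completes the proof. □

*Proof of the upper bound in Theorem 5.1.* Let $R=\lfloor Q/q\rfloor$. Since $Q\ge q^2$, we have $\log(KR)=\Theta(\log(KQ))$.

If $R<(20K)^2$, apply Lemma 5.4 with $b=\log(20K)$. Otherwise apply it with $b=\log(40R)$, and then apply Lemma 5.2 with $\beta=0.1$. In both cases $b=\Theta(\log(KQ))$, and the resulting privacy parameter is
$$O\Big(\frac{\log K}{b}\cdot\frac{\sqrt{(q+b)b}}\Delta\Big)=O\Big(\frac{\log K}\Delta\sqrt{1+q/b}\Big).\qquad\square$$

### 5.3. Lower Bound

In the hard problem, the data contain an address and a table. The answer is stored in every cell near the address, so reading the address roughly is enough.

We build one table that looks valid from $K$ nearby addresses but shows a different answer from each. A private algorithm must detect the inconsistency, and the cells that reveal it are hard to find. Hiding a direction in this way is familiar from oracle lower bounds for smoothing (Kornowski & Shamir, 2022).

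**Theorem 5.5.** *Let $\varepsilon\le1$ and $\Delta>0$, and let $d\ge1$, $M\ge3$ and $K\ge2$ be integers. There is a problem with $KM^d$ hypotheses, $K$ outputs and a $(2d+1,\Delta)$-tolerant algorithm for which the following holds. If an $\varepsilon$-DP algorithm solves it with radius $0$, failure probability $0.1$ and $Q\le e^{d/(2M^2)}/(20K)$ queries, then*
$$\Delta\ge\frac{M\log K}{16\pi\varepsilon}.$$

*Proof.* For $t\in\mathbb Z_M$, let $\langle t\rangle$ be its representative in $(-M/2,M/2]$. For $a\in\mathbb Z_M^d$, define
$$N(a)=\{y\in\mathbb Z_M^d:|\langle y_l-a_l\rangle|\le M/8\text{ for all }l\},$$
$$e(a)=\big(4\Delta\cos(2\pi a_l/M),\ 4\Delta\sin(2\pi a_l/M)\big)_{l\le d}.$$

*The problem.* There are $2d$ address statistics and one cell for each $y\in\mathbb Z_M^d$. For $a\in\mathbb Z_M^d$ and $j\in[K]$, the profile $v_{a,j}$ has address part $e(a)$. Its cells equal $3\Delta j$ on $N(a)$ and $0$ elsewhere. Its only valid output is $j$.

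Answers with error $\Delta$ determine each angle to within $\arcsin(\sqrt2/4)<\pi/8$. Rounding to the nearest multiple of $2\pi/M$ at most doubles this error, so it yields some $y\in N(a)$. Querying cell $y$ then reveals $j$. This is a $(2d+1,\Delta)$-tolerant algorithm.

*The common table.* Draw $o\in\mathbb Z_M^d$ and $w_1,\dots,w_K\in\{\pm1\}^d$ uniformly and independently. Put $a_j=o+w_j$ and
$$G_j=\Big\{y:\sum_lw_{j,l}\langle y_l-o_l\rangle\ge d/2\Big\}.$$
Let $T(y)=3\Delta j$ for the least $j$ with $y\in G_j\cap N(a_j)$, and let $T(y)=0$ if there is no such $j$. Set $x_j=(e(a_j),T)$. These vectors differ only in their addresses, so they are within $16\pi\Delta/M$ of one another.

*The table looks valid.* Fix $j$, and fix the coins of the private algorithm $\mathcal B$. The point $a_j$ is uniform and independent of $(w_1,\dots,w_K)$. Condition on $a_j$. This fixes the cells that $\mathcal B$ queries on the profile $v_{a_j,j}$.

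The vectors $x_j$ and $v_{a_j,j}$ agree at such a cell $y$ unless $y\in N(a_j)\setminus G_j$, or $y\in G_i$ for some $i\ne j$. We bound the probability of each event.

- Suppose $y\in N(a_j)$. Since $M/8+1<M/2$, we have $\langle y_l-o_l\rangle=\langle y_l-a_{j,l}\rangle+w_{j,l}$. So $y\notin G_j$ means that $\sum_lw_{j,l}\langle y_l-a_{j,l}\rangle<-d/2$. By Hoeffding's inequality this has probability at most $e^{-d/(2M^2)}$.
- For $i\ne j$, condition also on $w_j$, which fixes $o$. The signs $w_i$ remain uniform, and their coefficients are at most $M/2$ in absolute value. Hence $\Pr[y\in G_i]\le e^{-d/(2M^2)}$.

By a union bound, the runs on $x_j$ and $v_{a_j,j}$ differ with probability at most $KQe^{-d/(2M^2)}\le0.05$. Therefore $\Pr[\mathcal B(x_j)=j]\ge0.85$ for every $j$. Lemma 4.2 gives $16\pi\Delta/M\ge\log K/\varepsilon$. □

*Proof of the lower bound in Theorem 5.1.* Take $d=\lfloor(q-1)/2\rfloor$ and $M=\lfloor\sqrt{d/(2\log(20KQ))}\rfloor$. If $M\ge3$, apply Theorem 5.5.

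Otherwise $q=O(\log(KQ))$, so it suffices to show that $\Delta^*=\Omega(\log K/\varepsilon)$. This follows from Lemma 4.2 applied to $K$ distinct profiles in $\{0,3\Delta\}^q$. □

**Corollary 5.6.** *For every constant $A>0$ and every $\varepsilon\le1$, there are problems with two outputs and arbitrarily large $m$ that have an $(O(\log m),A/\varepsilon)$-tolerant algorithm, but on which every $\varepsilon$-DP algorithm with failure probability $0.1$ makes $m^{\Omega(1)}$ queries. The exponent depends only on $A$.*

*Proof.* In Theorem 5.5 take $K=2$, $\Delta=A/\varepsilon$ and $M=\lceil73A\rceil+3$. Then $\Delta<M\log2/(16\pi\varepsilon)$, so $Q>e^{d/(2M^2)}/40$, while $m=2M^d$. □

## References

Aamand, A., Aliakbarpour, M., Chen, J. Y., Silwal, S., Stevens, R., and Zou, L.-Y. A good way to find good hypotheses. arXiv:2612.03066, 2026.

Aden-Ali, I., Ashtiani, H., and Kamath, G. On the sample complexity of privately learning unbounded high-dimensional Gaussians. *ALT*, 2021.

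Aliakbarpour, M., Shi, Z., Stevens, R., and Wang, V. X. Nearly-linear time private hypothesis selection with the optimal approximation factor. arXiv:2506.01162, 2025.

Asi, H. and Chen, H. Fast and near-optimal algorithms for private hypothesis selection. *ICML*, 2026.

Asi, H., Ullman, J., and Zakynthinou, L. From robustness to privacy and back. *ICML*, 2023.

Asi, H., Feldman, V., Nelson, J., Nguyen, H. L., Talwar, K., and Zhou, S. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

Blum, A., Dwork, C., McSherry, F., and Nissim, K. Practical privacy: the SuLQ framework. *PODS*, 2005.

Blum, A., Ligett, K., and Roth, A. A learning theory approach to non-interactive database privacy. *STOC*, 2008.

Brown, G., Linder, E., Majid, M., and Singhal, V. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

Bun, M., Kamath, G., Steinke, T., and Wu, Z. S. Private hypothesis selection. *IEEE Transactions on Information Theory*, 2021.

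Dagan, Y. and Kur, G. A bounded-noise mechanism for differential privacy. *COLT*, 2022.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

Georgiev, K. and Hopkins, S. B. Privacy induces robustness: information-computation gaps and sparse mean estimation. *NeurIPS*, 2022.

Ghazi, B., Kumar, R., and Manurangsi, P. On avoiding the union bound when answering multiple differentially private queries. *COLT*, 2021.

Hardt, M. and Rothblum, G. N. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

Hegedűs, T. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

Hopkins, S. B., Kamath, G., Majid, M., and Narayanan, S. Robustness implies privacy in statistical estimation. *STOC*, 2023.

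Indyk, P. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 2001.

Kale, S., Shaeiri, A., and Talwar, K. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

Kornowski, G. and Shamir, O. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

Nikolov, A. and Tang, H. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

Roth, A. and Roughgarden, T. Interactive privacy via the median mechanism. *STOC*, 2010.

Seymour, P. D. Packing directed circuits fractionally. *Combinatorica*, 1995.

Steinke, G. F. and Steinke, T. Privately estimating black-box statistics. *COLT*, 2026.

Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
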